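# Unlocking $C^1$ Quadratic Splines on Type-I Triangulations for Generalized Spatially Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized spatially varying coefficient models are sometimes fitted with $C^1$ quadratic splines, a choice that standard approximation theory does not cover. We ask what such a fit converges to when a rectangular grid on the unit square is triangulated by its rising diagonals. For grid spacing $h$, the spline space has only $4/h+3$ degrees of freedom and no nonzero member supported in the interior. On the uniform grid it is known not to converge. We show that displacing the grid lines by at most $\delta\le h/4$ can restore $L_2$ convergence without changing the dimension. For independent, centered displacements of scale $\delta$, all functions are approximated if and only if $\delta/h^{7/4}\to\infty$. For the best deterministic displacements, the worst-case error over a Sobolev ball of order greater than two is of exact order $\min(1,h^2/\delta)$. Gradients fail to converge on every such grid, unless the target solves a third-order differential equation. Under curvature conditions on the quasi-likelihood and a small penalty, the penalized spline estimator inherits these thresholds. On an explicit grid it attains the rate $(\log n/n)^{1/3}$ for $H^2$ coefficients, which is minimax up to the logarithm.

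**KEYWORDS**
Approximation order; Bivariate penalized spline; Locking; Quasi-likelihood; Random triangulation

## 1. Introduction

The generalized spatially varying coefficient model (GSVCM) of Kim and Wang (2020) relates a response $Y$ to covariates $\mathbf X=(X_0,\dots,X_p)^\top$ and a location $\mathbf S\in\Omega$ through a link function $g$:
$$g\{\mathrm E(Y\mid \mathbf X,\mathbf S)\}=\sum_{k=0}^pX_k\beta_k(\mathbf S).\tag{1}$$
Each $\beta_k$ is estimated by penalized quasi-likelihood in the space $\mathbb S^r_d(\triangle)$ of $C^r$ splines of degree $d$ over a triangulation $\triangle$. The method builds on Lai and Wang (2013) and Mu, Wang, and Wang (2018). General rates for penalized splines are given by Huang and Su (2021).

This article is prompted by Table 1 of Kim and Wang (2020), which includes the case $(d,r)=(2,1)$. With 100,000 negative binomial responses, the mean integrated squared error for $\beta_0$ is 0.06, 0.02 and 0.04 on meshes of 35, 77 and 183 triangles. For $d=3$ it is 0.02 throughout. Their Theorem 1 has a bias term $|\triangle|^{d+1}$, whereas this order of approximation is guaranteed only for $d\ge3r+2$ (de Boor and Höllig 1988; de Boor and Jia 1993). What, then, does the $C^1$ quadratic estimator estimate, and how does the answer depend on the mesh?

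The classical results are discouraging. On the uniform grid with rising diagonals, de Boor and DeVore (1983) showed that some smooth functions cannot be approximated at all by $C^1$ quadratics. This failure is an extreme form of *locking* (Babuška and Suri 1992). For a class of translation-invariant spaces, de Boor and DeVore (1985) proved that convergence is equivalent to the presence of a stable, locally supported partition of unity. The usual remedy is to split the triangles so as to create locally supported splines (Powell and Sabin 1977).

Moving the vertices does not look promising either. In general position, the dimension of $\mathbb S^1_2$ is just three more than the number of boundary vertices (Billera 1988). Recent work on the geometric sensitivity of low-degree splines concerns the dimension and interpolation properties of $C^1$ cubics (Potu 2026; Qiu 2026; Wu and Deng 2026). We know of no earlier result in which $C^1$ quadratics become dense on type-I triangulations, that is, on rectangular grids with rising diagonals.

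We study type-I triangulations of the unit square whose grid lines lie within $\delta\le h/4$ of a uniform grid of spacing $h$. Our contributions are as follows. First, independent centered displacements unlock the space, and the threshold $\delta\asymp h^{7/4}$ is sharp. Second, the best deterministic displacements have threshold $h^2$ and error of exact order $\min(1,h^2/\delta)$ on $H^\gamma$, $\gamma>2$. Third, under the conditions of Section 2.4, these results determine when the GSVCM estimator is consistent, and they give a nearly minimax estimator on $H^2$.

The mechanism is nonlocal. The mixed derivative of a spline is constant along each diagonal strip, but it may oscillate from strip to strip. When it is integrated over cells of unequal widths and heights, these oscillations interact with those of the grid and leave a smooth component. The constructions borrow the matched filter and frequency multiplexing from signal processing, and a distinct-sums device from the theory of Sidon sets.

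Section 2 describes the spline space and the estimator and states the results. Section 3 gives a basis and constructs the optimal grid. Section 4 discusses limitations. All proofs are in the supplementary materials at the end of the article.

## 2. Methodology

### 2.1. Quadratic Splines Over Type-I Triangulations

Let $\Omega=[0,1]^2$ have coordinates $(s,t)$, and let $h=1/N$. For $0<\delta\le h/4$, a *$\delta$-grid* consists of lines at
$$s_i=ih+\psi_i,\qquad t_j=jh+\chi_j,\qquad 0\le i,j\le N,$$
where $|\psi_i|,|\chi_j|\le\delta$ and $\psi_0=\psi_N=\chi_0=\chi_N=0$. Put $a_i=s_{i+1}-s_i$ and $b_j=t_{j+1}-t_j$. The triangulation $\triangle$ cuts each cell $[s_i,s_{i+1}]\times[t_j,t_{j+1}]$ along its rising diagonal. All these triangulations are quasi-uniform with a common constant.

In a *random $\delta$-grid*, the variables $\psi_i/\delta$ and $\chi_j/\delta$, $0<i,j<N$, are independent draws from a fixed law on $[-1,1]$ with mean zero and variance $\tau^2>0$.

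Write $\mathbb S=\mathbb S^1_2(\triangle)$. For $-N\le k<N$, the strip $\Sigma_k$ consists of the lower triangles of the cells with $i-j=k$ and the upper triangles of the cells with $i-j=k+1$. Given $w=(w_k)$, let $W=w_k$ on $\Sigma_k$ and set
$$f_w(s,t)=\int_0^s\int_0^tW.$$

**Proposition 1.** *The members of $\mathbb S$ are exactly the functions $F(s)+G(t)+f_w(s,t)$, where $F$ and $G$ are univariate $C^1$ quadratic splines with knots $(s_i)$ and $(t_j)$. In particular, $\dim\mathbb S=4N+3$, and no nonzero member of $\mathbb S$ vanishes on a neighborhood of $\partial\Omega$.*

The dimension agrees with the classical count; see Schumaker (1984).

### 2.2. Penalized Quasi-Likelihood Method

Let $\ell(\eta,y)$ be the quasi-likelihood as a function of the linear predictor $\eta$, and let $\mathcal E(f)=\int_\Omega(f_{ss}^2+2f_{st}^2+f_{tt}^2)$. The estimator $\widehat{\boldsymbol\beta}$ maximizes
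$$\sum_{i=1}^n\ell\{\mathbf X_i^\top\mathbf f(\mathbf S_i),Y_i\}-\frac12\sum_{k=0}^p\lambda_k\mathcal E(f_k)\tag{2}$$
over $\mathbf f\in\mathbb S^{p+1}$, where $\lambda_k\ge0$.

### 2.3. Approximation Results

Let $\|\cdot\|$ be the $L_2(\Omega)$ norm and $H^\gamma$ the $L_2$ Sobolev space of order $\gamma$ on $\Omega$. Let $\Pi_\triangle$ be the orthogonal projection onto $\mathbb S$, and put $e_\triangle(u)=\|u-\Pi_\triangle u\|$. Define
$$L=\partial_s\partial_t(\partial_s+\partial_t),\qquad \mathcal R=\{u\in L_2(\Omega):Lu=0\text{ as a distribution}\}.$$
The space $\mathcal R$ is the closure of the smooth sums $F(s)+G(t)+H(s-t)$. It does not contain $s^2t$. We write $\Pi_{\mathcal R}$ for the orthogonal projection onto $\mathcal R$. Limits are taken as $N\to\infty$, and $\delta$ may depend on $N$.

The first theorem applies to all grids.

**Theorem 1.**

*(a) For any sequence of $\delta$-grids with $\delta=o(h^2)$, we have $\Pi_\triangle u\to\Pi_{\mathcal R}u$ for every $u\in L_2$.*

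*(b) For each $u\in H^2\setminus\mathcal R$ there are $c_u>0$ and $N_u$ such that every $\delta$-grid with $N\ge N_u$ satisfies*
$$e_\triangle(u)\ge c_u\min(1,h^2/\delta),\qquad \inf_{f\in\mathbb S}\|\nabla(u-f)\|\ge c_u.$$

The next theorem locates the transition for random grids.

**Theorem 2.** *For random $\delta$-grids, the following hold.*

*(a) If $\delta=o(h^{7/4})$, then $\|\Pi_\triangle u-\Pi_{\mathcal R}u\|\to0$ in probability for every $u\in L_2$.*

*(b) For $u\in C^2(\Omega)$,*
$$\{\mathrm E\,e_\triangle(u)^2\}^{1/2}\le C_\tau\left(h^{1/2}+\frac{h^{7/2}}{\delta^2}\right)\|u\|_{C^2}.$$

*(c) For $u\in H^2\setminus\mathcal R$, we have $1/e_\triangle(u)=O_P(1+\delta^2h^{-7/2})$.*

*Consequently, $e_\triangle(u)\to0$ in probability for every $u\in L_2$ if and only if $\delta/h^{7/4}\to\infty$.*

For $u\in C^2\setminus\mathcal R$ and $\delta\le h^{3/2}$, parts (b) and (c) give the exact order $\min(1,h^{7/2}/\delta^2)$ in probability. A designed grid does better and attains the lower bound of Theorem 1.

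**Theorem 3.** *Fix $\gamma\ge2$, and let $\Lambda=\sum_{q=1}^Nq^{1-\gamma}$. The $\delta$-grid of Algorithm 1 satisfies*
$$e_\triangle(u)\le C_\gamma\min(1,\Lambda h^2/\delta)\,\|u\|_{H^\gamma}\quad\text{for all }u\in H^\gamma.$$

Here $\Lambda$ is bounded if $\gamma>2$, and $\Lambda\le1+\log N$ if $\gamma=2$. Thus, for $\gamma>2$ and large $N$,
$$\inf_{\delta\text{-grids}}\ \sup_{\|u\|_{H^\gamma}\le1}e_\triangle(u)\asymp\min(1,h^2/\delta).$$

### 2.4. Asymptotic Results

For the estimator we make the following assumptions, in which $c$ and $C$ are positive constants.

(A1) Each $\beta_k$ belongs to $H^2$.

(A2) The observations are independent and identically distributed, and independent of the grid. The density of $\mathbf S$ lies in $[c,C]$. Also $|\mathbf X|\le C$, and the eigenvalues of $\mathrm E(\mathbf X\mathbf X^\top\mid\mathbf S)$ are at least $c$.

(A3) For all real $\eta$ and all $y$ in the range of the response, $c\le-\partial_\eta^2\ell(\eta,y)\le C(1+|y|)$. The score $Z=\partial_\eta\ell\{\mathbf X^\top\boldsymbol\beta(\mathbf S),Y\}$ satisfies $\mathrm E(Z\mid\mathbf X,\mathbf S)=0$ and $\mathrm E(Z^2+|Y|\mid\mathbf X,\mathbf S)\le C$.

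(A4) As $n\to\infty$, we have $h\to0$, $nh^2/\log n\to\infty$ and $\max_k\lambda_k=O(nh^4)$.

Assumptions (A2) and (A4) correspond to the design and tuning conditions of Kim and Wang (2020). Like their curvature condition, (A3) is global in $\eta$. It holds for Gaussian responses with the identity link. For logistic, Poisson and negative binomial regression (log link, known shape), it holds once $\ell(\cdot,y)$ is continued by its second-order Taylor polynomials outside a compact interval containing the true linear predictor. Our upper bounds for those families refer to this continued criterion. The lower bounds hold for every estimator with values in $\mathbb S$.

**Theorem 4.** *Under (A1)–(A4), on deterministic or random $\delta$-grids, $\|\widehat\beta_k-\beta_k\|\ge e_\triangle(\beta_k)$ for each $k$, and*
$$\sum_{k=0}^p\|\widehat\beta_k-\beta_k\|=O_P\left\{\sum_{k=0}^pe_\triangle(\beta_k)+(nh)^{-1/2}+h^2\right\}.$$

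**Corollary 1.** *Assume (A1)–(A4).*

*(a) If $\beta_k\notin\mathcal R$, then $\widehat\beta_k$ is inconsistent in $L_2$ on all grids with $\delta=O(h^2)$, and on random grids with $\delta=O(h^{7/4})$.*

*(b) On random grids with $\delta/h^{7/4}\to\infty$, every $\widehat\beta_k$ is consistent in $L_2$.*

*(c) On the grid of Algorithm 1 with $\gamma=2$, $\delta=h/4$ and $N\asymp(n\log^2n)^{1/3}$,*
$$\sum_{k=0}^p\|\widehat\beta_k-\beta_k\|=O_P\{(\log n/n)^{1/3}\}.$$

The minimax rate for twice differentiable regression functions of two variables is $n^{-1/3}$ (Stone 1982). Spaces of the same dimension, on combinatorially identical meshes, therefore give estimators that range from inconsistent to nearly minimax. Theorem 1(b) also shows that the bias term $|\triangle|^3$ in Theorem 1 of Kim and Wang (2020) fails for $(d,r)=(2,1)$ on every sequence of $\delta$-grids. That theorem needs a restriction relating $d$ and $r$.

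## 3. Implementation

### 3.1. An Unconstrained Basis

No smoothness constraint matrix is needed on these meshes. By Proposition 1, a basis consists of the quadratic B-splines in $s$, all but one of those in $t$, and the $2N$ functions
$$(s,t)\mapsto\operatorname{area}\{\Sigma_k\cap([0,s]\times[0,t])\}.$$
Problem (2) then has $(p+1)(4N+3)$ free parameters.

### 3.2. Triangulation Selection

The following algorithm superposes sine waves on both families of grid lines. The $q$th pair of waves differs in frequency by $\kappa_q$. It supplies the Fourier modes $(k_1,k_2)$ of the target with $k_1+k_2=\kappa_q$.

> **Step 1.** Given $N$, $\delta$ and $\gamma$, set $\varepsilon=\Lambda h^2/\delta$ and $K=\lfloor(100\varepsilon)^{-1/\gamma}\rfloor$. If $K=0$, return the uniform grid.
>
> **Step 2.** Set $P=4K+1$ and $\rho_q=q^{1-\gamma}/\Lambda$. Let $\kappa_1,\dots,\kappa_P$ be $0,1,-1,\dots,2K,-2K$.
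>
> **Step 3.** Let $\theta_1$ be the least multiple of $P$ that is at least $N/8$. For $1\le q<P$, let $\theta_{q+1}$ be the least multiple of $P$ that is at least $\theta_q+N\rho_q/16$. Set $\theta'_q=\theta_q-\kappa_q$.
>
> **Step 4.** Return
> $$\psi_i=\delta\sum_{q=1}^P\rho_q\sin(\pi\theta_qih),\qquad\chi_j=\delta\sum_{q=1}^P\rho_q\sin(\pi\theta'_qjh).$$
>
> **Algorithm 1:** Construction of the designed grid.

Since $\sum_{q\le P}\rho_q\le1$ and the frequencies are integers, the output is a $\delta$-grid. It depends on neither the data nor the target function.

## 4. Conclusion

On type-I triangulations of the square, $C^1$ quadratic splines can converge in $L_2$ although their dimension grows only with the number of boundary vertices. The displacements needed are asymptotically negligible compared with the grid spacing.

This convergence is fragile. By Theorem 1(b) and Rellich's theorem, splines that converge to a function in $H^2\setminus\mathcal R$ must have unbounded energy. Our results are asymptotic and the constants are not optimized, so they do not recommend $d=2$ over higher degrees in practice.

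Several questions remain open. For random grids with $\delta\asymp h$, we have placed the error only between the orders $h$ and $h^{1/2}$. We do not know whether the logarithm in Theorem 3 is needed at $\gamma=2$. Finally, the proofs use two families of straight mesh lines. They do not cover independent displacements of all vertices, or the unstructured meshes behind the table that prompted this work.

## Supplementary Materials

### S.1. Preliminaries

We write $A\lesssim B$ if $A\le CB$, with $C$ independent of $N$, $\delta$ and the grid. For a function $f$, let $[f]_{ml}=f(s_m,t_l)$. For an array $v$, let $\|v\|_N^2=h^2\sum_{m,l}|v_{ml}|^2$, and let $\Delta_1,\Delta_2$ be the forward differences in its two indices. Complex-valued splines are allowed, since taking real parts does not increase the distance to a real function.

**Proof of Proposition 1.** Two quadratics that join with $C^1$ continuity across a line differ by a multiple of the squared distance to that line. For $f\in\mathbb S$, the derivative $f_{st}$ therefore has no jump across horizontal or vertical edges, and is constant on each strip. The identity
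$$f(s,t)=f(s,0)+f(0,t)-f(0,0)+\int_0^s\int_0^tf_{st}$$
gives the representation.

Conversely, $\partial_sf_w=\int_0^tW(s,t')\,dt'$ is linear on each triangle and continuous within each column of cells. It is continuous across vertical edges because $W$ does not jump there. The same reasoning applies to $\partial_tf_w$, so $f_w\in\mathbb S$.

The dimension is $2(N+2)-1+2N$. Every strip reaches $\partial\Omega$, so a spline vanishing near $\partial\Omega$ has $w=0$ and zero boundary values, and hence vanishes. $\square$

Integrating $W$ over cells and along edges gives
$$[f_w]_{ml}=\sum_{i<m,\,j<l}a_ib_j\frac{w_{i-j}+w_{i-j-1}}2,\qquad [\partial_sf_w]_{ml}=\sum_{j<l}b_jw_{m-j-1},\qquad[\partial_tf_w]_{ml}=\sum_{i<m}a_iw_{i-l}.\tag{S1}$$

**Lemma S1 (separation of variables).** *Let $z\in\mathbb C\setminus\{0\}$ and $c_z=(1+z^{-1})/2$. Suppose that $A_{i+1}-A_i=a_iz^i$ and $B_{j+1}-B_j=b_jz^{-j}$ for $0\le i,j<N$. Then some $f\in\mathbb S$ has*
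$$[f]_{ml}=c_zA_mB_l,\qquad[\nabla f]_{ml}=(z^{m-1}B_l,\ z^{-l}A_m).$$

*Proof.* If $A_0=B_0=0$, take $w_k=z^k$ in (S1). Adding a constant $\alpha$ to $A$ adds the values $\alpha c_zB_l$ and the $t$-derivatives $\alpha z^{-l}$. These are the data of a univariate $C^1$ quadratic spline, because
$$c_z(B_{l+1}-B_l)=b_l(z^{-l}+z^{-l-1})/2.$$
Adding a constant to $B$ is treated in the same way. $\square$

**Lemma S2.** *For $u\in H^2$ and $f\in\mathbb S$,*
$$\|u-f\|\lesssim\|\,[f]_{ml}-u(mh,lh)\|_N+h\|[\nabla f]\|_N+h\|u\|_{H^2},\tag{S2}$$
$$\|[u-f]\|_N+h^2\|D^2f\|\lesssim\|u-f\|+h^2\|u\|_{H^2},\tag{S3}$$
$$\|\Delta_2[u-f]\|_N\lesssim h\|\nabla(u-f)\|+h^2\|u\|_{H^2}.\tag{S4}$$

*Proof.* Consider a triangle with vertex $(s_m,t_l)$. Since $\nabla f$ is linear there, $|f-[f]_{ml}|$ is at most $Ch$ times the largest vertex value of $|\nabla f|$. The scaled Sobolev and Poincaré inequalities give
$$|u-u(mh,lh)|\lesssim\|\nabla u\|_{L_2(Q)}+h\|D^2u\|_{L_2(Q)},$$
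where $Q$ is the part of $\Omega$ in the square of side $4h$ centered at $(mh,lh)$. Squaring, integrating and summing proves (S2).

Let $Iu$ be the piecewise linear interpolant, so that $\|u-Iu\|+h\|\nabla(u-Iu)\|\lesssim h^2\|u\|_{H^2}$. On each triangle, $Iu-f$ is a quadratic with Hessian $-D^2f$ and the same vertex values as $u-f$. Scaling and the equivalence of norms on quadratics give (S3) and (S4). $\square$

We also use the standard estimate that a univariate function $F\in H^1(0,1)$ is within $Ch\|F'\|_{L_2}$, in $L_2$, of a $C^1$ quadratic spline on either knot sequence. Functions of $s$ alone or of $t$ alone therefore contribute an error $O(h)$.

### S.2. Proofs of Theorems 1(a), 2(a) and 2(c)

**Lemma S3.** *Fix $\varphi\in C_c^\infty((0,1)^2)$. For large $N$ there is a quantity $\Xi$, depending on the grid, such that*
$$\Big|\int fL\varphi\Big|\lesssim\Xi\,h^2\|f_{st}\|\quad\text{for all }f\in\mathbb S.$$
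*Every $\delta$-grid has $\Xi\lesssim\delta h^{-2}+\delta^2h^{-4}$. Random $\delta$-grids have $\mathrm E\,\Xi^2\lesssim\delta^2h^{-3}+\delta^4h^{-7}$. The constants may depend on $\varphi$.*

*Proof.* Put $V=(\partial_s+\partial_t)\varphi$ and $D_k=\int_{\Sigma_k}V$. Then
$$\int fL\varphi=\int f_{st}V=\sum_kw_kD_k.$$
Each strip that meets the support of $V$ has area at least a constant times $h$. By the Cauchy–Schwarz inequality, the first assertion holds with $\Xi^2=h^{-5}\sum_kD_k^2$.

Let $T$ be a triangle in cell $(i,j)$, and let $\bar V_T$ be the mean of $V$ over the corresponding triangle of the uniform grid. Taylor's formula gives
$$\int_TV=\tfrac12a_ib_j\{\bar V_T+l_T+O(\delta^2)\},$$
where $l_T$ is a linear form in $\psi_i,\psi_{i+1},\chi_j,\chi_{j+1}$ whose coefficients are bounded and do not depend on the displacements. Insert $a_i=h+\psi_{i+1}-\psi_i$ and $b_j=h+\chi_{j+1}-\chi_j$, and sum over $T\subset\Sigma_k$. There are four contributions.

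- The constant term is the integral of $V$ over a straight diagonal strip, which is zero.
- The linear term is
$$\tfrac h2\sum_T(\psi_{i+1}-\psi_i+\chi_{j+1}-\chi_j)\bar V_T+\tfrac{h^2}2\sum_Tl_T.$$
Sum by parts separately over the lower and the upper triangles. Consecutive values of $\bar V_T$ differ by $O(h)$ and vanish near $\partial\Omega$, so every displacement has coefficient $O(h^2)$.
- The term $\frac12\sum_T(\psi_{i+1}-\psi_i)(\chi_{j+1}-\chi_j)\bar V_T$ is a combination of $O(N)$ products $\psi_i\chi_j$ with bounded coefficients.
- The remaining terms total $O(\delta^2)$.

It follows that $|D_k|\lesssim h\delta+\delta^2/h$. On a random grid, distinct displacements are orthogonal, as are distinct products $\psi_i\chi_j$. Hence $\mathrm ED_k^2\lesssim h^3\delta^2+\delta^4/h$. Summing over the $2N$ strips completes the proof. $\square$

**Proof of Theorems 1(a) and 2(a).** In both cases $\Xi\to0$, in probability in the second. Lemma S3 and (S3) with $u=0$ give $\|\Pi_\triangle L\varphi\|\lesssim\Xi$. The functions $L\varphi$ are dense in $\mathcal R^\perp$, so $\Pi_\triangle u\to0$ for $u\in\mathcal R^\perp$.

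Dilation about the center of the square, followed by mollification, shows that functions smooth up to the boundary are dense in $\mathcal R$. For such a function $u$, the derivative $u_{st}$ depends only on $s-t$, and so varies by $O(h)$ on each strip. Taking $w_k$ to be one of its values on $\Sigma_k$ gives $e_\triangle(u)=O(h)$. Hence $\Pi_\triangle u\to u$ for all $u\in\mathcal R$. $\square$

**Proof of Theorem 2(c).** Choose $\varphi$ with $\int uL\varphi=1$. Lemma S3 and (S3), with $f=\Pi_\triangle u$, give
$$1\lesssim(1+\Xi)\,e_\triangle(u)+\Xi h^2\|u\|_{H^2}.$$
Since $\delta h^{-3/2}\le1+\delta^2h^{-7/2}$, we have $\Xi=O_P(1+\delta^2h^{-7/2})$. In particular $\Xi h^2=O_P(h^{1/2})$, and the assertion follows. $\square$

### S.3. Proof of Theorem 1(b)

Choose $\varphi\in C_c^\infty((0,1)^2)$ with $\int uL\varphi=1$, and extend it by zero. Put $V=(\partial_s+\partial_t)\varphi$, and define
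$$V_{ij}=\frac1{a_i}\int_{s_i}^{s_{i+1}}V\{s,s-(i-j)h\}\,ds,\qquad v_{ij}=\frac h{b_j}V_{ij}.$$
For large $N$, these vanish near the boundary. Since $V(s,s-kh)$ is the derivative of $s\mapsto\varphi(s,s-kh)$, we have $\sum_{i-j=k}a_ib_jv_{ij}=0$ for every $k$. By Proposition 1 and (S1), the ratio $(\Delta_1\Delta_2[f])_{ij}/(a_ib_j)$ depends only on $i-j$ when $f\in\mathbb S$. Thus
$$\sum_{i,j}v_{ij}(\Delta_1\Delta_2[f])_{ij}=0.$$

Regard $v$ as a function that is constant on each cell. The corresponding sum for $u$ is $\int vu_{st}$. Along any sequence of grids with $N\to\infty$, the step function $V_{ij}$ converges uniformly to $V$. The step function $h/b_j$ is bounded and converges weakly to 1, because its integral over $[0,t_j]$ is $jh$. Hence $\int vu_{st}\to\int Vu_{st}=1$. For large $N$, every grid and every $f\in\mathbb S$, we therefore have
$$\tfrac12\le\sum_{i,j}v_{ij}(\Delta_1\Delta_2[u-f])_{ij}.\tag{S5}$$

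The smoothness of $V$ gives $\Delta_1V_{ij}=O(h)$ and $\Delta_1\Delta_2V_{ij}=O(h^2)$. Also $h/b_{j+1}-h/b_j=O(\delta/h)$. Therefore
$$\Delta_1v=O(h),\qquad\Delta_1\Delta_2v=O(h^2+\delta).$$
Summing (S5) by parts in both indices and using (S3) yields
$$1\lesssim(1+\delta/h^2)\big(\|u-f\|+h^2\|u\|_{H^2}\big).$$
Summing by parts in $i$ only and using (S4) yields
$$1\lesssim\|\nabla(u-f)\|+h\|u\|_{H^2}.$$
In each inequality the contribution of $\|u\|_{H^2}$ tends to zero, which proves both bounds. $\square$

### S.4. Proof of Theorem 2(b)

Let $\|u\|_{C^2}\le1$. After subtracting univariate functions, we may assume that $u(s,0)=u(0,t)=0$. Let $U_{ij}$ be the integral of $u_{st}$ over cell $(i,j)$ of the uniform grid. Then
$$|U_{ij}|\le h^2,\qquad u(mh,lh)=\sum_{i<m,\,j<l}U_{ij}.$$

*Step 1: one spline for each diagonal.* Define the Laurent polynomials
$$\mathsf A_m=hz^m+(1-z^{-1})\psi_mz^m-(z-2+z^{-1})\sum_{i<m}\psi_iz^i,$$
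$$\mathsf B_l=hz^{-l}+(1-z)\chi_lz^{-l}-(z-2+z^{-1})\sum_{j<l}\chi_jz^{-j}.$$
Their increments are $(z-1)a_mz^m$ and $(z^{-1}-1)b_lz^{-l}$. By Lemma S1, for each $z\ne0,1$ there is a spline whose vertex values and gradients are
$$c_z\mathsf A_m\mathsf B_l\quad\text{and}\quad\big((z-1)z^{m-1}\mathsf B_l,\ (z^{-1}-1)z^{-l}\mathsf A_m\big).$$
The vertex data of splines form a linear space. The coefficients of $z^k$ in these expressions are therefore the data of a spline $\sigma_k\in\mathbb S$. Multiplying out gives
$$[\sigma_k]_{ml}=\sum_{|q|\le3}\Big\{h^2c^{(0)}\mathbf 1_{m-l=k+q}+h\!\!\sum_{i-l=k+q}\!\!c^{(1)}\psi_i+h\!\!\sum_{m-j=k+q}\!\!c^{(2)}\chi_j+\!\!\sum_{i-j=k+q}\!\!c^{(3)}\psi_i\chi_j\Big\}.\tag{S6}$$
The coefficients may depend on all the indices, but they are bounded and nonrandom. The coefficient $c^{(3)}$ vanishes unless $i\le m$ and $j\le l$. It equals 1 when $q=0$, $i<m$ and $j<l$, because the constant term of $c_z(z-2+z^{-1})^2$ is $(6-4)/2=1$. Each component of $h[\nabla\sigma_k]_{ml}$ also has the form (S6), without the last sum.

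*Step 2: a matched filter.* Set
$$f=\sum_kC_k\sigma_k,\qquad C_k=(\tau\delta)^{-4}\sum_{i'-j'=k}U_{i'j'}\psi_{i'}\chi_{j'}.$$
We fix $m,l,q$ and bound the contribution of each term of (S6) to $[f]_{ml}$. Write $\psi_i\psi_{i'}$ as its mean plus a centered part. The mean is $\tau^2\delta^2$ if $0<i=i'<N$, and zero otherwise. The centered parts are orthogonal for distinct unordered pairs $\{i,i'\}$. The same holds for $\chi$, which is independent of $\psi$.

Since $\mathrm EC_k^2\lesssim Nh^4\delta^{-4}$, the first term has second moment $O(h^7/\delta^4)$.

The second term contributes
$$h(\tau\delta)^{-4}\sum_{j'=i'-i+l+q}c^{(1)}U_{i'j'}\,\psi_i\psi_{i'}\chi_{j'}.$$
The means of $\psi_i\psi_{i'}$ leave at most $N$ terms, each of size $O(h^3/\delta)$. The centered parts leave at most $N^2$ orthogonal terms of that size. The second moment is thus $O(h^4/\delta^2)$. The third term is symmetric to the second.

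The last term contributes
$$(\tau\delta)^{-4}\sum_{i-j-q=i'-j'}c^{(3)}U_{i'j'}\,\psi_i\psi_{i'}\,\chi_j\chi_{j'}.$$
We split it into three parts.

- Taking both means forces $i=i'$, $j=j'$ and $q=0$. The result is $u(mh,lh)+O(h)$, where the error comes from $i\in\{0,m\}$ and $j\in\{0,l\}$.
- Taking one mean and one centered part leaves at most $N$ orthogonal terms, each of size $O(Nh^2)$. The second moment is $O(h)$.
- Taking both centered parts leaves at most $N^3$ terms of size $O(h^2)$, each orthogonal to all but three others at most. The second moment is again $O(h)$.

Since $2h^4/\delta^2\le h+h^7/\delta^4$, we obtain, uniformly in $m$ and $l$,
$$\mathrm E\big|[f]_{ml}-u(mh,lh)\big|^2+h^2\,\mathrm E\big|[\nabla f]_{ml}\big|^2\lesssim h+h^7/\delta^4.$$
Now (S2) proves part (b). The final assertion of Theorem 2 follows from (b), the density of $C^2$ in $L_2$, and (c). $\square$

### S.5. Proof of Theorem 3

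The bound $e_\triangle(u)\le\|u\|$ is trivial. It suffices when $K=0$, because then $\varepsilon>1/100$. Let $K\ge1$. Since $\varepsilon\ge4h$, we have $K^2\le N/400$ and $P^2\le N/16$. Hence
$$N/8\le\theta_q\le N/8+N/16+P^2\le N/4.$$

Extend $u$ to a function of period 2 in each variable, with comparable $H^\gamma$ norm, and write
$$u=\sum_{\mathbf k}\hat u_{\mathbf k}\,e^{\mathrm i\pi(k_1s+k_2t)},\qquad|\mathbf k|=\max(|k_1|,|k_2|).$$
The modes with $|\mathbf k|>K$ have total norm $O(K^{-\gamma})\|u\|_{H^\gamma}=O(\varepsilon)\|u\|_{H^\gamma}$. The modes with $k_1k_2=0$ are univariate. We may therefore assume that only modes with $0<|k_1|,|k_2|\le K$ occur.

*Step 1: a single mode.* Put $\omega=e^{\mathrm i\pi h}$. The cell widths and heights are
$$a_i=\sum_{\theta\in\{0,\pm\theta_r\}}\hat a_\theta\,\omega^{\theta i},\qquad b_j=\sum_{\theta'\in\{0,\pm\theta'_r\}}\hat b_{\theta'}\,\omega^{\theta'j},$$
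where $r$ runs over $1,\dots,P$. Here $\hat a_0=\hat b_0=h$ and $|\hat a_{\pm\theta_r}|\asymp|\hat b_{\pm\theta'_r}|\asymp\delta\rho_r$. We have used that $|\omega^x-1|\asymp|x|h$ for $|x|\le N$.

Given $\mathbf k$, choose $q$ with $\kappa_q=k_1+k_2$, and set $\nu=k_1-\theta_q$. Apply Lemma S1 with $z=\omega^\nu$, for which $|c_z|\ge1/2$, and with
$$A_i=\sum_\theta\frac{\hat a_\theta\,\omega^{(\theta+\nu)i}}{\omega^{\theta+\nu}-1},\qquad B_j=\sum_{\theta'}\frac{\hat b_{\theta'}\,\omega^{(\theta'-\nu)j}}{\omega^{\theta'-\nu}-1}.$$
The terms $\theta=\theta_q$ and $\theta'=-\theta'_q$ have frequencies $k_1$ and $k_2$. Call their coefficients $\alpha$ and $\alpha'$. Since $q\le5|\mathbf k|$,
$$\frac h{|\alpha|}+\frac h{|\alpha'|}\lesssim\frac{|\mathbf k|h^2}{\delta\rho_q}\lesssim\varepsilon|\mathbf k|^\gamma\le1.\tag{S7}$$

For $r\ne q$, the terms $\theta=\theta_r$ and $\theta'=-\theta'_r$ have frequencies of modulus at least
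$$|\theta_r-\theta_q|-3K\ge|\theta_r-\theta_q|/4.$$
All remaining frequencies have modulus at least $N/10$. Every frequency lies in $(-N,N)$, and no denominator vanishes.

By construction, $|\theta_r-\theta_q|$ is at least $N/16$ times the sum of the weights $\rho_x$ over $\min(q,r)\le x<\max(q,r)$. This sum is at least $(r-q)\rho_r$ if $r>q$, and at least $2^{1-\gamma}\min(q-r,r)\rho_r$ if $r<q$. Consequently
$$\frac{N\rho_r}{|\theta_r-\theta_q|}\lesssim\frac1{|r-q|}+\frac1r.$$
The right side is square summable in $r$, uniformly in $q$. The coefficients of $A$ and $B$ other than $\alpha$ and $\alpha'$ therefore have squared moduli summing to $O(h^2+\delta^2)=O(h^2)$.

Divide the spline of Lemma S1 by $c_z\alpha\alpha'$, and call the result $\sigma_{\mathbf k}$. Consider the three arrays
$$[\sigma_{\mathbf k}]_{ij}-\omega^{k_1i+k_2j},\qquad h[\partial_s\sigma_{\mathbf k}]_{ij},\qquad h[\partial_t\sigma_{\mathbf k}]_{ij}.\tag{S8}$$
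Each is a combination of exponentials with frequency pairs $(\theta+\nu,\theta'-\nu)$. In the second array $\theta=0$, and in the third $\theta'=0$. By (S7), the squared moduli of the coefficients of each array sum to $O(\varepsilon^2|\mathbf k|^{2\gamma})$.

*Step 2: near orthogonality.* We claim that each frequency pair arises from at most three triples $(\mathbf k,\theta,\theta')$. The pair determines $\theta+\theta'$. Since $\theta$ is a multiple of $P$, it determines $\theta'$ modulo $P$. The $\kappa_r$ form a complete residue system modulo $P$, so at most three values of $\theta'$ are possible. Each determines $\theta$, and then $\nu$. Finally, $\nu=k_1-\theta_q$ with $|k_1|<P/2$ determines $k_1$ and $q$, and so $k_2$. This proves the claim.

Let $f=\sum_{\mathbf k}\hat u_{\mathbf k}\sigma_{\mathbf k}$. Multiply the arrays (S8) by $\hat u_{\mathbf k}$, sum over $\mathbf k$, and apply Parseval's identity on $(\mathbb Z/2N\mathbb Z)^2$. The claim gives
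$$\|\,[f]_{ij}-u(ih,jh)\|_N^2+h^2\|[\nabla f]\|_N^2\lesssim\varepsilon^2\sum_{\mathbf k}|\mathbf k|^{2\gamma}|\hat u_{\mathbf k}|^2.$$
By (S2) and $h\le\varepsilon$, we conclude that $e_\triangle(u)\lesssim\varepsilon\|u\|_{H^\gamma}$. $\square$

### S.6. Proofs of Theorem 4 and Corollary 1

The lower bound holds because $\widehat\beta_k\in\mathbb S$. For the upper bound, condition on the grid. All bounds below are uniform over $\delta$-grids. Let $\mathbb P_n$ denote the sample mean.

We use the matrix Chernoff inequality (Tropp 2012). It concerns a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, whose expectation has least eigenvalue $\mu$. It states that the least eigenvalue of the sum exceeds $\mu/2$ with probability at least $1-De^{-\mu/(8R)}$.

Apply it on each triangle to the Gram matrix of the products of the covariates with an orthonormal basis of quadratics. By (A2), we have $D=6(p+1)$, $R\lesssim h^{-2}$ and $\mu\gtrsim n$. A union bound and (A4) show that, with probability tending to one,
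$$\mathbb P_n(\mathbf X^\top\mathbf f)^2\gtrsim\|\mathbf f\|^2\quad\text{for all }\mathbf f\in\mathbb S^{p+1}.\tag{S9}$$
On this event, (2) is strongly concave and has a unique maximizer.

The space $\mathbb S^{p+1}$ has dimension $O(1/h)$. Expanding in an orthonormal basis and using (A2) and (A3), we obtain
$$\mathrm E\sup_{\mathbf f\in\mathbb S^{p+1},\ \|\mathbf f\|=1}\{\mathbb P_n(Z\,\mathbf X^\top\mathbf f)\}^2\lesssim(nh)^{-1}.\tag{S10}$$

Put $\beta_k^*=\Pi_\triangle\beta_k$ and $e=\sum_ke_\triangle(\beta_k)$. Let $\mathbf f=\widehat{\boldsymbol\beta}-\boldsymbol\beta^*$ and $\xi=\mathbf X^\top(\boldsymbol\beta^*-\boldsymbol\beta)$. Compare (2) at $\widehat{\boldsymbol\beta}$ and at $\boldsymbol\beta^*$, and expand both values about the true linear predictor. By (A3),
$$\frac c2\,\mathbb P_n(\xi+\mathbf X^\top\mathbf f)^2\le\mathbb P_n(Z\,\mathbf X^\top\mathbf f)+\frac C2\,\mathbb P_n\{(1+|Y|)\xi^2\}+\frac1{2n}\sum_k\lambda_k\mathcal E(\beta_k^*).$$
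The middle term on the right is $O_P(e^2)$ by Markov's inequality, as is $\mathbb P_n\xi^2$. The last term is $O(e^2+h^4)$ by (S3) and (A4). With (S9) and (S10), this gives
$$\|\mathbf f\|^2\le O_P\{(nh)^{-1/2}\}\,\|\mathbf f\|+O_P(e^2+h^4),$$
which proves Theorem 4.

Part (a) of Corollary 1 follows from Theorems 1(b) and 2(c), and part (b) from the final assertion of Theorem 2. For part (c), Theorem 3 gives $e\lesssim h\log N$. With the stated choice of $N$, both $h\log N$ and $(nh)^{-1/2}$ are of order $(\log n/n)^{1/3}$. $\square$
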